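# THE RESOLUTION OF BAND EDGES BY MULTIDIMENSIONAL $L_p$ SPECTRAL ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral density on the $n$-torus is estimated from its correlations of order at most $m$ by the nonnegative density of least $L_\alpha$ norm, $1<\alpha<\infty$, or of greatest Shannon entropy ($\alpha=1$). The true density is assumed to be Lipschitz and bounded away from zero on an unknown domain with $C^2$ boundary, and zero outside. It is shown that the squared $L_2$ distance between the powers $\alpha/2$ of the two densities has exact order $m^{-2}$. No method can guarantee a better order on this class, and for $\alpha=2$ no linear method can guarantee better than $m^{-1}$. If the correlations have errors of size $\eta\le m^{-2n-2}$ and the constraints are relaxed accordingly, the order becomes $1/(m\min\{m,\log(1/\eta)\})$. For exact data and a density that is $C^1$ up to the boundary, the estimate crosses the boundary on the scale $m^{-2}$, with a profile that converges in surface measure to a limit depending only on $\alpha$. The geometry enters through a single Markov constant. For $\alpha=2$ the profile is found explicitly in terms of Bessel functions.

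**Key words.** spectral estimation, convex duality, moment problems, superresolution, Markov inequality

**AMS (MOS) subject classifications.** 41A17, 42A70, 49N15, 90C25

**1. Introduction.** A power spectrum often occupies only part of the frequency domain, and the position of its edge is among the things one wishes to measure. Let $K=(\mathbb R/2\pi\mathbb Z)^n$, fix a norm $\|\cdot\|$ on $\mathbb R^n$, and suppose that a density $s\ge0$ is known only through the correlations

$$r(\delta)=\int_K e^{i\delta\cdot k}s(k)\,dk,\qquad \delta\in\Delta_m:=\{\delta\in\mathbb Z^n:\|\delta\|\le m\}.\tag{1.1}$$

The classical linear estimates spread an edge over a layer of width $1/m$. The hope of doing better is a principal reason for using nonlinear estimates, such as Burg's [7] or the nonnegative density of least $L_2$ norm proposed by Goodrich and Steinhardt [10]. Ben-Tal, Borwein, and Teboulle [3] gave a duality theory for the latter problem in every $L_\alpha$, and noted that it extends to the Shannon entropy. Their theory shows how to compute the estimate. It does not say what the estimate resolves.

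Convergence as $m\to\infty$ was established by Borwein and Lewis [4], [5]; see also Barron and Sheu [1]. Error bounds that pass through polynomial approximation of $s$ or $\log s$ on all of $K$ give at best the linear rate when $s$ jumps to zero. Superresolution has been proved for nearly black objects [8], and near measures or indicator functions that finitely many moments determine uniquely [9], [15], [17]. A density with an arbitrary profile on an open set is of neither kind. For $n=1$, the Chebyshev–Markov–Stieltjes inequalities [11] limit the mass that any solution of (1.1) can place outside a band, but they do not describe a particular estimate. There are also algebraic methods, built on a piecewise smooth model, which locate jumps in one variable to high order [2]. The estimates considered here are given no such model.

In this paper we determine their resolution in every dimension. Let $s=w1_\Omega$, where $w$ is positive and Lipschitz and $\Omega$ has a $C^2$ boundary $\Gamma$. We show that the squared error has exact order $m^{-2}$, and we find how this order degrades under small errors in the data. For exact data and $w\in C^1$ we obtain the limiting shape of the edge. In the case $\alpha=2$ the result gives, for the estimate $s_m$,

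$$\lim_{m\to\infty} m^2\|s_m-s\|_2^2=j^2J_1(j)^2\int_\Gamma \frac{w^2}{\kappa^2}\,dS .\tag{1.2}$$

Here $j=2.4048\ldots$ is the first zero of the Bessel function $J_0$, and $\kappa$ is the Markov constant defined in (4.1). At most points of $\Gamma$, the estimated edge lies at distance asymptotic to $(j/\kappa m)^2$ outside the true one.

Several of our tools have known antecedents. The polynomials of § 3 are needle polynomials in the sense of Kroó [12]. Composing a one-dimensional extremal function with a fixed polynomial is Totik's method [18]. Passing to entire functions of exponential type follows Lubinsky [16]. Bessel limits at an edge are known for reproducing kernels of an interval [14] and of a ball [13]. In those problems the operator is linear and the support is given. The main new step here is Theorem 4.1, which bounds the bandwidth of polynomials at a point of an arbitrary $C^2$ boundary by exactly the constant $\kappa$.

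In § 2 we state the problem and its dual. In § 3 we find the order of the error and compare it with that of other methods. The Markov constant is studied in § 4, and the limit theorem is proved in § 5. In § 6 we specialize to the $L_2$ estimate and to time series. Section 7 contains concluding remarks.

**2. The estimation problem and its dual.** Throughout, $\Omega\subset K$ is open, its boundary $\Gamma$ is a nonempty $C^2$ hypersurface, and $\Omega$ lies locally on one side of $\Gamma$. We write $\nu$ for the inner unit normal and $dS$ for surface measure (counting measure if $n=1$). The signed distance $\rho$ to $\Gamma$ is positive in $\Omega$, and is $C^2$ on $|\rho|\le2\delta_0$ for some $\delta_0>0$. The true density is $s=w1_\Omega$, with $w$ positive and Lipschitz on $K$.

The degree of a trigonometric polynomial is the largest norm of its frequencies, and $\Pi_m$ is the space of real ones of degree at most $m$. The letters $c,C$ denote positive constants independent of $m$, and $m$ is always large.

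For $1<\alpha<\infty$ put

$$\phi(u)=\frac{u^\alpha-\alpha u}{\alpha(\alpha-1)},\qquad \vartheta(y)=\bigl(1+(\alpha-1)y\bigr)_+^{1/(\alpha-1)} .$$

For $\alpha=1$ put $\phi(u)=u\log u-u$ and $\vartheta(y)=e^y$. In both cases the convex conjugate of $\phi$ on $[0,\infty)$ is $\Theta:=\vartheta^\alpha/\alpha$, and $\Theta'=\vartheta$.

Let $r[u]$ be the vector of correlations of a density $u$. We norm such vectors by $|r|^2=(2\pi)^{-n}\sum|r(\delta)|^2$ and pair them with $P\in\Pi_m$ so that $(r[u],P)=\int_K uP$. Thus $|\cdot|$ is the norm dual to $\|P\|_2$. The data are a conjugate symmetric vector $\tilde r$ with $|\tilde r-r[s]|\le\eta$, and the estimate $s_m$ is the solution of

$$(\mathrm P)\qquad \inf\Bigl\{\int_K\phi(u)\,dk:\ u\ge0,\ |r[u]-\tilde r|\le2\eta\Bigr\}.$$

If $\eta=0$, then $\int u$ is fixed, so (P) is the $L_\alpha$ problem of [3] or the maximum entropy problem. We measure the error of a density $u$ by

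$$\operatorname{Err}(u):=\int_K\bigl(u^{\alpha/2}-s^{\alpha/2}\bigr)^2dk .$$

This is the squared $L_2$ distance if $\alpha=2$ and the squared Hellinger distance if $\alpha=1$.

Define the *gap* of a polynomial $P$ by

$$D_P:=\Theta(P)+\phi(s)-sP\ge0,\qquad \mathcal E(P):=\int_KD_P\,dk .$$

Let $v=\vartheta^{-1}(w)$ and $f=(P-v)/w^{\alpha-1}$. Then $\vartheta(P)=w\vartheta(f)$, and

$$D_P=w^\alpha\Theta(f)\ \text{ off }\Omega,\qquad D_P=w^\alpha e(f)\ \text{ on }\Omega,\qquad e(f):=\Theta(f)-\Theta(0)-f.\tag{2.1}$$

The function $e$ is convex, strictly so near $0$, and $e(f)\ge c\min\{f^2,|f|\}$. On bounded sets, $|e'(f)|\le C|f|$. From these facts and the definition of $\Theta$,

$$\bigl(\vartheta(P)^{\alpha/2}-s^{\alpha/2}\bigr)^2\le CD_P\ \text{ on }K,\qquad |P|\le C(1+D_P)\ \text{ on }\Omega,\qquad D_P\le \exp(\alpha P)\ \text{ off }\Omega .\tag{2.2}$$

The following is the duality of [3], in the form we need.

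LEMMA 2.1. *Problem* (P) *has a unique solution. It is $s_m=\vartheta(P_m)$, where $P_m\in\Pi_m$ satisfies*

$$\mathcal E(P_m)+\eta\|P_m\|_2\le \mathcal E(P)+3\eta\|P\|_2\qquad\text{for all }P\in\Pi_m .\tag{2.3}$$

*If $\eta=0$, then $\mathcal E(P_m)=\int\phi(s)-\int\phi(s_m)$.*

*Proof.* The dual objective $\int\Theta(P)-(\tilde r,P)+2\eta\|P\|_2$ differs by a constant from $\mathcal E(P)+(r[s]-\tilde r,P)+2\eta\|P\|_2$. By (2.2) it is coercive, so it has a minimizer $P_m$, and (2.3) follows.

The optimality condition says that $r[\vartheta(P_m)]=\tilde r-2\eta z$, with $|z|\le1$ and $(z,P_m)=\|P_m\|_2$. So $s_m=\vartheta(P_m)$ is feasible, and every feasible $u$ satisfies $\int\phi(u)-\int\phi(s_m)\ge\int P_m(u-s_m)\ge0$. Uniqueness follows from strict convexity. If $\eta=0$, then $\int sP_m=\int s_mP_m$, which gives the last assertion. $\square$

We shall use the standard estimates

$$\|P\|_\infty\le e^{Cm}\int_\Omega|P|,\qquad |P(z)|\le\|P\|_\infty e^{Cm|\operatorname{Im}z|}\qquad(P\in\Pi_m,\ z\in\mathbb C^n).\tag{2.4}$$

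The first is the Remez inequality [6, § 5.1], applied in each variable on a cube in $\Omega$. The next lemma is proved in the Appendix.

LEMMA 2.2. *Let $L\ge1$, and let $F$ be holomorphic near the polydisc $|z_i|\le L$ in $\mathbb C^n$, with $|F|\le e^{AL}$ on it. For each integer $M\ge2$ there is $C=C(A,M,n)$ such that*

$$|F(z)|\le Ce^{C|z|}\Bigl(\int_{[-L,L]^n}\frac{|F(u)|}{(1+|u|)^{M}}\,du+e^{-L}\Bigr),\qquad |z|\le L/2 .$$

Finally, for $y\in\Gamma$ let

$$\omega_y(k)=\sum_i\bigl(1-\cos(k_i-y_i)\bigr),\qquad g_y(k)=\nu(y)\cdot\sin(k-y)+A_0\,\omega_y(k),$$

where the sine is taken coordinatewise. We have $\rho(k)=\nu(y)\cdot\sin(k-y)+O(|k-y|^2)$, with $|k-y|$ the distance on $K$. We may therefore fix $A_0$ so that

$$\rho(k)+|k-y|^2\le g_y(k)\le\rho(k)+C|k-y|^2\qquad(k\in K,\ y\in\Gamma).\tag{2.5}$$

**3. The order of resolution.** The gap does not penalize large negative values of $P$ outside $\Omega$. A polynomial that is allowed to be large there can change quickly at $\Gamma$.

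LEMMA 3.1. *Let $1\le L\le m$ and $\ell=1/(mL)$. There is $B\in\Pi_m$ with $0\le B\le Cm^{n-1}e^{L/2}$ such that*

$$B\le \frac{C}{1+\rho/\ell}\ \text{ on }\Omega,\qquad B\ge c\min\{|\rho|/\ell,\,L^2\}^{(n+1)/2}\ \text{ off }\Omega .$$

*Proof.* Define the polynomial $b_N\ge0$ by $b_N(\sin^2\theta)=(\sin N\theta/N\sin\theta)^{2n+2}$. For $0\le U\le1$ we have $b_N(U)\le C(1+N^2U)^{-n-1}$. For $U\le0$ and $N\ge2$ we have $cN^2|U|\le b_N(U)\le \exp(CN\sqrt{|U|})$.

Let $a=\epsilon L/m$, with $\epsilon$ a small constant. Put $U_y=c_0g_y(g_y+2a)$, with $c_0$ chosen so that $U_y\le1$. Take $N=\lfloor c_1m\rfloor$, with $c_1$ so small that

$$B_1:=\ell^{-(n-1)/2}\int_\Gamma b_N(U_y)\,dS(y)$$

belongs to $\Pi_m$. Note that $N^2a\asymp1/\ell$. Since $U_y\ge-c_0a^2$, we have $b_N(U_y)\le e^{L/2}$ when $\epsilon$ is small.

On $\Omega$ we have $U_y\ge2c_0ag_y$, so (2.5) gives

$$B_1\le C\ell^{-(n-1)/2}\int_\Gamma\Bigl(1+\frac{\rho+|k-y|^2}{\ell}\Bigr)^{-n-1}dS(y)\le\frac C{1+\rho/\ell}.$$

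Next let $-a\le\rho(k)<0$. If $y$ is within $c\sqrt{|\rho|}$ of the point of $\Gamma$ nearest to $k$, then $-a\le g_y(k)\le\rho/2$, and so $U_y(k)\le c_0a\rho/2$. Hence $B_1(k)\ge c(|\rho|/\ell)^{(n+1)/2}$.

For the remaining points, take a product of Jackson kernels of high order. This is a probability density in $\Pi_m$ with mass at most $C(mt)^{-n-3}$ outside the ball of radius $t$, and mass at least $c$ inside the ball of radius $\epsilon/2m$. Let $B_2$ be its convolution with $L^{n+1}1_{\{\rho\le-a/2\}}$. Then $B_2\ge cL^{n+1}$ where $\rho\le-a$. On $\Omega$,
$$B_2\le C(L+m\rho)^{-2}\le C(1+\rho/\ell)^{-1}.$$
Take $B=B_1+B_2$. $\square$

THEOREM 3.1. *Let $1\le\alpha<\infty$, $0\le\eta\le m^{-2n-2}$, and $L=\min\{m,\log(1/\eta)\}$. Under the assumptions of § 2, for all large $m$ and all admissible data,*

$$\frac c{mL}\le\operatorname{Err}(s_m)\le\frac C{mL}.$$

*In particular, $\operatorname{Err}(s_m)\asymp m^{-2}$ for exact data.*

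*Proof.* By Jackson's theorem there is $V\in\Pi_m$ with $\|V-v\|_\infty\le C/m$. Let $P=V-B$. On $\Omega$ we have $D_P\le C(m^{-1}+B)^2$, and off $\Omega$ we have $D_P\le Ce^{-B}$. Since $L\ge(2n+2)\log m$, Lemma 3.1 gives

$$\mathcal E(P)\le C\ell,\qquad \eta\|P\|_2\le Cm^{n-1}e^{-L/2}\le C\ell .$$

By (2.3),

$$\mathcal E(P_m)+\eta\|P_m\|_2\le C\ell,\tag{3.1}$$

and the upper bound follows from (2.2).

For the lower bound, note first that $\|P_m\|_\infty\le e^{CL}$. If $L=m$, this follows from (2.2) and (2.4). Otherwise it follows from (3.1) and the inequality $\|P_m\|_\infty\le Cm^{n/2}\|P_m\|_2$. By (3.1), there is a constant $A$ such that

$$\int_0^{\delta_0/\ell}D_{P_m}\bigl(y+\ell t\nu(y)\bigr)\,dt\le A\tag{3.2}$$

for all $y$ in a subset of $\Gamma$ of at least half its measure. It suffices to show that, for such $y$, the integral of $(s_m^{\alpha/2}-s^{\alpha/2})^2(y+\ell t\nu(y))$ over $|t|\le1$ is at least $c$.

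Suppose instead that it tends to $0$ along a sequence, with $y_m\to y$. Let $p_m(t)=P_m(y_m+\ell t\nu(y_m))$. By (2.4), $|\zeta p_m(\zeta^2)|\le e^{CL}$ for $|\zeta|\le\sqrt{\delta_0}L$. Lemma 2.2, together with (2.2) and (3.2), shows that $\zeta p_m(\zeta^2)$ is locally bounded in $\mathbb C$. So a subsequence of $p_m$ converges to an entire function $p$. It satisfies $\vartheta(p)=w(y)$ on $(0,1)$ and $\vartheta(p)=0$ on $(-1,0)$, which contradicts continuity. $\square$

We now compare this rate with that of other methods. Let $\mathcal C$ consist of all translates of the densities $w1_\Omega$, where $1\le w\le3$ and $w$ has Lipschitz constant at most $1$. The constant in the upper bound just proved is uniform on $\mathcal C$.

THEOREM 3.2. *Suppose the data are exact.*

(a) *Every estimate has $\operatorname{Err}\ge cm^{-2}$ for some $s\in\mathcal C$, even if $\Omega$ is known.*

(b) *Every estimate that is linear in the data has squared $L_2$ error at least $cm^{-1}$ for some $s\in\mathcal C$.*

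*Proof.* (a) Place $2|\Delta_m|$ disjoint balls of radius $c/m$ in $\Omega$, and let $u_i$ be the cone function of slope $1$ on the $i$th ball. Consider the coefficient vectors with $|a_i|\le1$ for which $u=\sum a_iu_i$ has $r[u]=0$. At an extreme point of this polytope, at least half of the $a_i$ are $\pm1$. The densities $(2\pm u)1_\Omega$ then have the same data, and $\|u\|_2\ge c/m$.

(b) Let $T$ be the orthogonal projection of $1_\Omega$ on $\Pi_m$. A linear estimate of $1_\Omega(\cdot-a)$ is, as a function of $a$, a trigonometric polynomial with frequencies in $\Delta_m$. Its squared error, averaged over $a$, is therefore at least $\|1_\Omega-T\|_2^2$.

Let $\tau(h)=\|1_\Omega-1_\Omega(\cdot+h)\|_2$. We have $\tau(h)^2\le C|h|$, so Parseval's identity, with $|h|=c/m$, gives $\|\nabla T\|_2^2\le Cm$. For small $h$ in the direction of a fixed normal to $\Gamma$,

$$c|h|^{1/2}\le\tau(h)\le2\|1_\Omega-T\|_2+C|h|m^{1/2}.$$

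Take $|h|$ to be a small multiple of $1/m$. $\square$

**4. The Markov constant of the boundary.** For $x\in\Gamma$ define

$$\kappa(x):=\sup\Bigl\{\frac{2\sqrt{|\nabla H(x)|}}{\deg H}:\ 0\le H\le1\text{ on }\Omega,\ H(x)=0\Bigr\},\tag{4.1}$$

where $H$ ranges over nonconstant real trigonometric polynomials. Taking $H=cg_x$ gives $\kappa\ge c$. For $H\in\Pi_m$, Lemma 2.2 applied to $H(x+\zeta^2\nu(x)/m^2)$ gives $|\nabla H(x)|\le Cm^2$. Thus $\kappa\le C$.

LEMMA 4.1. *Let $\kappa_0>0$ be continuous on $\Gamma$, with $\kappa_0(x)<\kappa(x)$. There are a number $d$ and polynomials $H_y\in\Pi_d$, depending continuously on $y$ in a neighborhood of $x$ in $\Gamma$, such that $H_y\le1$ on $K$ and*

$$H_y(y)=0,\qquad \nabla H_y(y)=\tfrac14d^2\kappa_0(y)^2\nu(y),\qquad H_y\ge c\,(\rho+|k-y|^2)\ \text{ on }\overline\Omega .\tag{4.2}$$

*In particular, $\kappa$ is lower semicontinuous.*

*Proof.* Choose $H$ in (4.1) with quotient greater than $\kappa_0(x)$. Replacing $H$ by $4H(1-H)$ preserves the quotient and doubles the degree. We may thus assume that $H\le1$ on $K$ and that $d:=\deg H\ge\deg g_x$. For small $\epsilon$ put $H^0=(1-\epsilon)H+\epsilon^2g_x$. Then $H^0<1$ on $K$ and $2\sqrt{|\nabla H^0(x)|}>d\kappa_0(x)$.

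Let $\tau_y$ be the tangential part of $\nabla H^0(y)$, and set

$$H_y=H^0-H^0(y)-\tau_y\cdot\sin(k-y).$$

Then $H_y\to H^0$ in $C^2$ as $y\to x$, and $H_y|_\Gamma$ vanishes together with its differential at $y$. Near $x$, the Hessian of $H^0|_\Gamma$ in a $C^2$ chart is positive definite, and the normal derivative of $H^0$ is positive. This gives the inequality in (4.2) in a fixed neighborhood of $x$. On the rest of $\overline\Omega$ it follows from $H^0\ge c$. Finally, multiply $H_y$ by a continuous factor, at most $1$, to adjust the gradient. $\square$

We shall compose polynomials with the following kernels. Let $\psi(\zeta)=\Psi(\zeta^2)$ be real and even, with Fourier transform $\hat\psi\in C_c^\infty(-\sigma,\sigma)$. For $h=\sin^2(\theta/2)$ and $N\ge1$, put

$$q_N(h):=\sum_{l\in\mathbb Z}\psi\bigl(N(\theta+2\pi l)\bigr)=\frac1{2\pi N}\sum_{l\in\mathbb Z}\hat\psi(l/N)\cos l\theta .\tag{4.3}$$

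This is a polynomial in $h$ of degree at most $\sigma N$. The two expressions in (4.3) show, respectively, that

$$|q_N(h)|\le C_M(1+N^2h)^{-M}\quad(0\le h\le1),\qquad q_N(t/4N^2)\to\Psi(t).\tag{4.4}$$

The bound holds for every $M$, and the convergence is locally uniform in $\mathbb C$.

By the *spectrum* of a tempered function on $\mathbb R$ we mean the support of its Fourier transform.

THEOREM 4.1. *Fix $x\in\Gamma$ and let $W=1+m^2g_x$. Suppose that $T_m\in\Pi_m$ satisfy, along a sequence of values of $m$,*

$$m^{n+1}\int_\Omega|T_m|\,W^{-n-1}dk\le C .$$

*Then a subsequence of $T_m(x+\zeta^2\nu(x)/m^2)$ converges locally uniformly in $\mathbb C$ to an entire function $F$. If $\int_{\mathbb R}|F|(1+|\zeta|)^{-M}d\zeta<\infty$ for some $M$, then the spectrum of $F$ lies in $[-\kappa(x),\kappa(x)]$.*

*Proof.* By (2.5), $W\asymp1+m^2(\rho+|k-x|^2)$ on $\Omega$, and $m^{n+1}\int_\Omega W^{-n-1}\le C$. Call a sequence $S_m$ of real trigonometric polynomials of degree $O(m)$ *concentrated* if

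$$m^{n+1}\int_\Omega|S_m|W^M\,dk\le C_M\qquad\text{for every }M .$$

Choose an orthonormal basis $\mathbf e_1,\dots,\mathbf e_n$ with $\mathbf e_n=\nu(x)$. Put $\xi_i=\mathbf e_i\cdot\sin(k-x)$, and let $\partial_i$ be the derivative along $\mathbf e_i$.

*Step* 1. *Concentrated sequences satisfy $|S_m|\le C_MW^{-M}$ on $\overline\Omega$. They remain concentrated under the operations*

$$m\xi_i,\quad m^{-1}\partial_i\quad(i<n),\qquad m^2\xi_n,\quad m^{-2}\partial_n .\tag{4.5}$$

For $k\in\overline\Omega$, let $\nu_k=\nabla\rho(k)$ if $\rho(k)\le\delta_0$, and let $\nu_k$ be any unit vector otherwise. Identify $z'=(z_1,\dots,z_{n-1})$ with a vector orthogonal to $\nu_k$, and put

$$X_k(z)=k+\frac{z'}m+\frac{A\,z'\cdot z'+z_n^2}{m^2}\,\nu_k .$$

If $A$ is large and $\delta$ is small, then $X_k$ maps the real cube $|z_i|\le\delta m$ into $\overline\Omega$, at most two to one. Its Jacobian is $2|z_n|m^{-n-1}$, and $W(k)\le C(1+|z|)^2W(X_k(z))$ on this cube.

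By (2.4) we may apply Lemma 2.2 to $z_nS_m(X_k(z))$, with $L=\delta m$. Use $W\le Cm^2$ to absorb the term $e^{-L}$, and remove the factor $z_n$ by the maximum principle. We obtain

$$|S_m(X_k(z))|\le C_Me^{C_M|z|}\,W(k)^{-M},\qquad z\in\mathbb C^n,\ |z|\le\delta m/4 .\tag{4.6}$$

This gives the bound on $S_m(k)$. By Cauchy's inequalities, the same bound holds for $m^{-2}$ times the derivative along $\nu_k$, and for $m^{-1}$ times any derivative orthogonal to $\nu_k$. For $i<n$ we have $|\mathbf e_i\cdot\nu_k|\le C|k-x|\le CW^{1/2}/m$. Also $|m\xi_i|+|m^2\xi_n|\le CW$ on $\Omega$. The assertion follows.

*Step* 2. *The theorem for concentrated sequences.* Suppose that $\deg S_m\le\sigma m$. By (4.6) with $k=x$, a subsequence of

$$S_m\bigl(x+Z'/m+Z_n\mathbf e_n/m^2\bigr)$$

converges locally uniformly in $\mathbb C^n$ to an entire function $S(Z)$. Near $x$, the surface $\Gamma$ is a graph over its tangent plane, with quadratic part $Q$, say. In the variables $Z$, the set $\overline\Omega$ tends to $\{Z_n\ge Q(Z')\}$. Put

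$$G(u,\zeta)=S\bigl(u,Q(u)+\zeta^2\bigr).$$

By Step 1, $G$ has exponential type and decreases rapidly on $\mathbb R^n$. So $\hat G$ is smooth with compact support. We claim that each $G_l:=\partial_\zeta^lG$ satisfies

$$\|\partial_\zeta G_l\|_\infty\le\sigma\kappa(x)\|G_l\|_\infty ,\tag{4.7}$$

the norms being taken over $\mathbb R^n$. By Taylor's formula, this implies that $G(0,\cdot)$ has exponential type at most $\sigma\kappa(x)$, and hence spectrum in $[-\sigma\kappa(x),\sigma\kappa(x)]$.

Fix a real point $(a,b)$. Since $G$ is even in $\zeta$,

$$O(u,\zeta):=\frac{G_l(a+u,b+\zeta)-G_l(a+u,b-\zeta)}2=e^{a\cdot\partial_u}\,\frac{e^{b\partial_\zeta}-(-1)^le^{-b\partial_\zeta}}2\,\partial_\zeta^lG .$$

The power series on the right contains only odd powers of $\partial_\zeta$. Its partial sums $O_p$ converge to $O$ uniformly on $\mathbb R^n$, together with their derivatives, because $\hat G$ has compact support.

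The function $O_p/\zeta$ is obtained from $G$ by a polynomial in the operators $\partial_{u_i}$, $\zeta^{-1}\partial_\zeta$ and $\partial_\zeta^2$. In the variables $Z$ these are

$$\partial_{Z_i}+(\partial_iQ)(Z')\,\partial_{Z_n},\qquad 2\partial_{Z_n},\qquad 4\bigl(Z_n-Q(Z')\bigr)\partial_{Z_n}^2+2\partial_{Z_n}.$$

They have polynomial coefficients, and the operations (4.5) tend to $Z_i$ and $\partial_{Z_i}$. By Step 1, there is therefore a concentrated sequence $R_m$, of degree at most $\sigma m+O(1)$, whose limit is $O_p/\zeta$.

Given $\epsilon>0$, choose $A_\epsilon$ so large that

$$\tilde g:=\xi_n-Q(\xi')+\epsilon|\xi|^2+A_\epsilon\omega_x^2\ge0\quad\text{on }\Omega .$$

This is possible because $\Gamma$ is $C^2$. On $\Omega$ we have $m^2\tilde g\le C_\epsilon W$, and the limit of $m^2\tilde g$ is $\zeta^2+\epsilon|u|^2$.

The polynomial $H_m=m^2\tilde gR_m^2$ is nonnegative on $\Omega$ and vanishes at $x$. Its degree is at most $2\sigma m+O(1)$, and $|\nabla H_m(x)|=m^2R_m(x)^2$. Since $R_m$ is concentrated,

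$$\limsup_{m}\ \sup_\Omega H_m\le\|O_p\|_\infty^2+C_p\epsilon .$$

Applying (4.1) to $H_m/\sup_\Omega H_m$ and passing to the limit gives

$$|\partial_\zeta O_p(0,0)|\le\sigma\kappa(x)\bigl(\|O_p\|_\infty^2+C_p\epsilon\bigr)^{1/2}.$$

Let $\epsilon\to0$ and then $p\to\infty$. Since $\partial_\zeta O(0,0)=\partial_\zeta G_l(a,b)$ and $\|O\|_\infty\le\|G_l\|_\infty$, this proves (4.7).

*Step* 3. *The general case.* Fix a real even $\chi$ with $\chi(0)=1$ and $\hat\chi\in C_c^\infty(-1,1)$. Form $q_N$ from $\psi=\chi$, with $N=\epsilon m$. Choose $c$ so that $cg_x\le1$. By (4.4), the sequence $S_m=T_m\,q_N(cg_x)$ is concentrated, and its degree is at most $(1+C\epsilon)m$.

On the normal line, the second factor tends to $\chi(2\sqrt c\,\epsilon\zeta)$. Step 2 and the maximum principle then show that $T_m(x+\zeta^2\nu(x)/m^2)$ is locally bounded. If $F$ is a limit, then $F(\zeta)\chi(2\sqrt c\,\epsilon\zeta)$ has spectrum in $(1+C\epsilon)[-\kappa(x),\kappa(x)]$ for every $\epsilon$. Let $\epsilon\to0$ in the sense of tempered distributions. $\square$

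**5. The limiting profile.** The limit of the dual problem is a problem in one variable. For a real entire function $f$, write $F(\zeta)=f(\zeta^2)$ and

$$E(f):=\int_{-\infty}^0\Theta(f(t))\,dt+\int_0^\infty e(f(t))\,dt .$$

Let $\mathcal F$ be the set of $f$ for which $E(f)<\infty$ and $F$ has spectrum in $[-1,1]$. Finiteness of $E$ makes $F$ tempered, since $|f|\le C(1+e(f))$.

We call $f$ *$\sigma$-regular* if $\hat F\in C_c^\infty(-\sigma,\sigma)$ and, for some $\sigma_1\in(0,\sigma)$, the function $\hat F$ is nonpositive and not identically zero on $[\sigma_1,\sigma]$.

LEMMA 5.1. (a) *Each $f\in\mathcal F$ belongs to $L_2(0,\infty)$ and satisfies $|F(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}$, where $C$ depends only on $\alpha$ and a bound for $E(f)$.*

(b) *The functional $E$ has a unique minimizer $f_\alpha$ on $\mathcal F$. Every minimizing sequence converges to it locally uniformly.*

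(c) *For each $\sigma>1$, the infimum of $E$ over the $\sigma$-regular functions is at most $E(f_\alpha)$.*

*Proof.* (a) The function $\zeta F(\zeta)$ is reproduced by convolution with a fixed Schwartz function of compact spectrum. Since $\int_{\mathbb R}|u|e(F(u))\,du\le E(f)$, we get $|\zeta F(\zeta)|\le C(1+|\zeta|)$ for $|\operatorname{Im}\zeta|\le1$. So $F$ is bounded on $\mathbb R$, and the stated bound follows from the Phragmén–Lindelöf theorem. Consequently $e(f)\asymp f^2$ on $(0,\infty)$.

(b) The set $\mathcal F$ contains every $1$-regular function, so it is nonempty. By (a), Montel's theorem and Fatou's lemma, every minimizing sequence has a subsequence converging to a minimizer. Members of $\mathcal F$ tend to $0$ at $+\infty$, and $e$ is strictly convex near $0$. Two minimizers therefore agree for large $t$, and so everywhere.

(c) Take $1<\sigma_1<\sigma$. Choose $f_1\not\equiv0$ with $\hat F_1$ smooth, even, nonnegative, and supported in $\sigma_1<|\xi|<\sigma$. Then $f_1(t)\ge c\exp(\sigma_1\sqrt{|t|})$ for $t<0$. With $\chi$ as above and $\tau>0$, the function

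$$f_\alpha(t)\chi(\epsilon\sqrt t)-\tau f_1(t)$$

is $\sigma$-regular for $\epsilon<(\sigma_1-1)/2$. By (a) and dominated convergence, its value of $E$ tends to $E(f_\alpha-\tau f_1)$ as $\epsilon\to0$. Subtracting $\tau f_1$ does not increase the integral over $t<0$, and it changes the integral over $t>0$ by $O(\tau)$. $\square$

We can now prove the main result.

THEOREM 5.1. *Let $1\le\alpha<\infty$. In addition to the assumptions of § 2, suppose that $w\in C^1$ and that the data are exact. For $x\in\Gamma$ put*

$$k_{m,x}(t)=x+\frac{t\,\nu(x)}{\kappa(x)^2m^2},\qquad f_{m,x}(t)=\frac{P_m(k_{m,x}(t))-v(x)}{w(x)^{\alpha-1}},$$

*so that $s_m(k_{m,x}(t))=w(x)\,\vartheta(f_{m,x}(t))$. Then, for every $R>0$,*

$$\sup_{|t|\le R}|f_{m,x}(t)-f_\alpha(t)|\to0\quad\text{in measure on }\Gamma .\tag{5.1}$$

*Moreover,*

$$m^2\Bigl(\int_K\phi(s)-\int_K\phi(s_m)\Bigr)\to E(f_\alpha)\int_\Gamma\frac{w^\alpha}{\kappa^2}\,dS,\tag{5.2}$$

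$$m^2\operatorname{Err}(s_m)\to\int_{\mathbb R}\bigl(\vartheta(f_\alpha)^{\alpha/2}-1_{\{t>0\}}\bigr)^2dt\ \int_\Gamma\frac{w^\alpha}{\kappa^2}\,dS .\tag{5.3}$$

*Proof.* Let $\Lambda$ be the right side of (5.2). By Lemma 2.1, the left side is $m^2\mathcal E(P_m)=m^2\min_{\Pi_m}\mathcal E$.

*Step* 1. *We show that $\limsup m^2\mathcal E(P_m)\le\Lambda$.* Fix $\sigma>1$, a $\sigma$-regular $f$, and a continuous function $\kappa_0$ with $0<\kappa_0<\kappa$.

The function $\hat F(|\xi|)$ is smooth and compactly supported on $\mathbb R^n$. Write its inverse Fourier transform as $\Psi(z\cdot z)$. By Fourier inversion and analytic continuation,

$$\int_{\mathbb R^{n-1}}\Psi(t+|u|^2)\,du=f(t),\qquad t\in\mathbb R .\tag{5.4}$$

For $n=1$ this means that $\Psi=f$. The function $\psi(\zeta)=\Psi(\zeta^2)$ has

$$\hat\psi(\xi_n)=(2\pi)^{1-n}\int_{\mathbb R^{n-1}}\hat F(|\xi|)\,d\xi' .$$

So $\hat\psi$ is also nonpositive and not identically zero on $[\sigma_1,\sigma]$. Form $q_N$ by (4.3). If $h\le0$, then $\theta=i\tau$ with $\tau$ real. For some $\sigma_2>\sigma_1$ and all large $N$, we therefore have

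$$q_N(h)\le C\cosh(\sigma_1N\tau)-c\cosh(\sigma_2N\tau)\le C\qquad(h\le0).\tag{5.5}$$

Cover $\Gamma$ by finitely many neighborhoods from Lemma 4.1, with families $H^i_y\in\Pi_{d_i}$, and take a subordinate continuous partition of unity $\pi_i$. Let $Q^i_y$ be $2/d_i^2$ times the Hessian of $H^i_y|_\Gamma$ at $y$. It is positive definite by (4.2), and continuous in $y$. With $\mu=m/\sigma$, define

$$G(k)=\mu^{n-1}\sum_i\int_\Gamma q_{\mu/d_i}\bigl(H^i_y(k)\bigr)\,\pi_i(y)\,w(y)^{\alpha-1}\sqrt{\det Q^i_y}\ dS(y).$$

Then $G\in\Pi_m$. Off $\Omega$, (4.2) implies that $H^i_y(k)\ge c|k-y|^2-C|\rho(k)|$. Hence (4.2), (4.4) and (5.5) give

$$|G|\le\frac C{1+m^2\rho}\ \text{ on }\Omega,\qquad G\le C(1+m^2|\rho|)^{(n-1)/2}\ \text{ off }\Omega .\tag{5.6}$$

Let $k=x+t\nu(x)/\mu^2$, and let $y\in\Gamma$ vary so that $\mu(y-x)\to u$. Then

$$4(\mu/d_i)^2H^i_y(k)\to\kappa_0(x)^2t+Q^i_x(u).$$

By (4.4), (5.4) and dominated convergence,

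$$G\bigl(x+t\nu(x)/\mu^2\bigr)\to w(x)^{\alpha-1}f\bigl(\kappa_0(x)^2t\bigr),\tag{5.7}$$

boundedly for $x\in\Gamma$ and $t$ in bounded sets.

Since $v\in C^1$, there is $V\in\Pi_m$ with $\|V-v\|_\infty=o(1/m)$. Take $B$ from Lemma 3.1 with $L=m$, fix $0<\epsilon<1$, and put

$$P=V+G-\epsilon B .$$

We split $m^2\mathcal E(P)$ into three parts.

The part over $\rho\ge R/\mu^2$ is at most $C/R+o(1)$, by (5.6) and Lemma 3.1.

On $\rho\le-R/\mu^2$ we have $D_P\le\exp(\alpha P)$ and

$$P\le C(1+m^2|\rho|)^{(n-1)/2}-c\epsilon(m^2|\rho|)^{(n+1)/2}.$$

So this part tends to $0$ as $R\to\infty$, uniformly in $m$.

In the layer $|\rho|\le R/\mu^2$, the term $-\epsilon B$ does not increase $D_P$ off $\Omega$. On $\Omega$ it changes $m^2\mathcal E$ by at most $C\epsilon$. The rest is evaluated by (2.1) and (5.7).

Letting $m\to\infty$, then $R\to\infty$, and then $\epsilon\to0$, we obtain

$$\limsup m^2\mathcal E(P_m)\le\sigma^2E(f)\int_\Gamma w^\alpha\kappa_0^{-2}\,dS .$$

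Since $\kappa$ is lower semicontinuous, $\kappa_0$ may be made to increase to $\kappa$. Now use Lemma 5.1(c) and let $\sigma\to1$.

*Step* 2. *We prove the reverse inequality and* (5.1). Let $\mathcal J(x,t)=1+O(t)$ be the Jacobian of the map $(x,t)\mapsto x+t\nu(x)$. Put

$$E_m(x)=m^2\int_{-\delta_0}^{\delta_0}D_{P_m}\bigl(x+t\nu(x)\bigr)\mathcal J(x,t)\,dt,\qquad A_m(x)=m^{n+1}\int_\Omega \frac{D_{P_m}\,dk}{(1+m^2g_x)^{n+1}} .$$

Then $\int_\Gamma E_m\,dS\le m^2\mathcal E(P_m)$. By Fubini's theorem and (2.5), also $\int_\Gamma A_m\,dS\le Cm^2\mathcal E(P_m)\le C$.

Fix $x$, and consider a subsequence along which $E_m(x)$ and $A_m(x)$ are bounded. By (2.2), Theorem 4.1 applies to $P_m$. So a further subsequence of $f_{m,x}$ converges locally uniformly to an entire function $f$. Along it, by (2.1) and Fatou's lemma,

$$\liminf E_m(x)\ge w(x)^\alpha\kappa(x)^{-2}E(f).\tag{5.8}$$

In particular $E(f)<\infty$. The second assertion of Theorem 4.1 now gives $f\in\mathcal F$.

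Fix $R,\tau>0$, and let $Z_m$ be the set of $x\in\Gamma$ at which the supremum in (5.1) is at least $\tau$. By Lemma 5.1(b), $E(f)-E(f_\alpha)$ is bounded away from zero on those $f\in\mathcal F$ with $\sup_{|t|\le R}|f-f_\alpha|\ge\tau$. So (5.8) provides $\gamma>0$ such that, for every $x\in\Gamma$ and every $\epsilon>0$,

$$\liminf_m\bigl(E_m(x)+\epsilon A_m(x)-\gamma1_{Z_m}(x)\bigr)\ge w(x)^\alpha\kappa(x)^{-2}E(f_\alpha).$$

Integrate over $\Gamma$, apply Fatou's lemma, and let $\epsilon\to0$. This gives

$$\liminf_m\Bigl(\int_\Gamma E_m\,dS-\gamma\int_{Z_m}dS\Bigr)\ge\Lambda .$$

Together with Step 1, this proves (5.1) and (5.2). It also shows that $\int_\Gamma E_m\,dS\to\Lambda$, and that the set $|\rho|>\delta_0$ contributes $o(m^{-2})$ to $\mathcal E(P_m)$.

*Step* 3. *We prove* (5.3). Express $m^2D_{P_m}\,dk$ on $|\rho|\le\delta_0$ in the coordinates $(x,t)$ of the theorem. By (5.1), the resulting nonnegative densities on $\Gamma\times\mathbb R$ converge locally in measure. By Step 2, their integrals converge to the integral $\Lambda$ of the limit. By Scheffé's lemma they converge in $L_1$.

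By (2.2), a constant multiple of these densities dominates the corresponding densities of $m^2\operatorname{Err}(s_m)$, and the rest of $K$ contributes $o(1)$. The generalized dominated convergence theorem gives (5.3). $\square$

**6. The $L_2$ estimate and the time series case.** For $\alpha=2$ we have $\vartheta(f)=(1+f)_+$, and the limit problem can be solved in closed form.

THEOREM 6.1. *Let $j$ be the first positive zero of $J_0$. Then*

$$f_2(t)=-j\int_0^1J_1(ju)\,J_0\bigl(u\sqrt{t+j^2}\bigr)\,du .\tag{6.1}$$

*Under the assumptions of Theorem* 5.1 *with $\alpha=2$, the limit* (1.2) *holds. Moreover, let $\epsilon,R>0$. For all $x\in\Gamma$ outside a set whose measure tends to $0$,*

$$s_m(k_{m,x}(t))=0\ \text{ for }-R\le t\le-j^2-\epsilon,\qquad s_m(k_{m,x}(t))>0\ \text{ for }-j^2+\epsilon\le t\le R .$$

*Proof.* Let $f$ denote the right side of (6.1). The weight $jJ_1(ju)$ is positive on $(0,1)$, and its integral is $1-J_0(j)=1$. Away from the origin, $J_0<1$ on the real axis and $J_0>1$ on the imaginary axis. So $1+f(t)$ has the sign of $t+j^2$.

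Identify a function of $t\ge-j^2$ with a radial function of $z\in\mathbb R^2$ by $t=|z|^2-j^2$, so that $dt$ corresponds to $dz/\pi$. Let $I$ be the indicator function of the disc $|z|\le j$. Since $\hat I(\xi)=2\pi jJ_1(j|\xi|)/|\xi|$, the function $-f$ is the orthogonal projection of $I$ on the subspace $\mathcal B\subset L_2(\mathbb R^2)$ of functions with spectrum in the unit disc. In particular $E(f)<\infty$. By (6.1), $f(\zeta^2)$ is bounded on $\mathbb R$ and of exponential type at most $1$, so $f\in\mathcal F$.

Let $\tilde f\in\mathcal F$. By Lemma 5.1(a), $\tilde f(z\cdot z-j^2)$ is square integrable on $\mathbb R^2$ and bounded by $Ce^{|\operatorname{Im}z|}$ on $\mathbb C^2$. By the Paley–Wiener theorem it belongs to $\mathcal B$. Convexity now gives

$$E(\tilde f)-E(f)\ge\int_{\mathbb R}\bigl(\vartheta(f)-1_{\{t>0\}}\bigr)(\tilde f-f)\,dt=\frac1\pi\int_{\mathbb R^2}(I+f)(\tilde f-f)\,dz=0 .$$

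Thus $f=f_2$. By Plancherel's theorem and the identity $(J_0^2+J_1^2)'(u)=-2J_1(u)^2/u$,

$$\int_{\mathbb R}\bigl(\vartheta(f)-1_{\{t>0\}}\bigr)^2dt=2j^2\int_j^\infty\frac{J_1(u)^2}u\,du=j^2J_1(j)^2 .$$

The remaining assertions follow from (5.3) and (5.1). $\square$

For a time series the set $\Gamma$ is finite, so the conclusions hold at every edge. For a single band all the constants are explicit.

COROLLARY 6.1. *Let $n=1$, $\Delta_m=\{-m,\dots,m\}$, and $s=w1_{(-a,a)}$, with $0<a<\pi$ and $w$ positive and $C^1$. For exact data, the component of $\{s_m>0\}$ that contains the point $a$, where $s_m$ is the $L_2$ estimate, has right endpoint*

$$a+\frac{j^2\tan(a/2)}{4m^2}+o(m^{-2}).$$

*The symmetric statement holds at $-a$, and*

$$m^2\|s_m-s\|_2^2\to\tfrac14\,j^2J_1(j)^2\tan(a/2)\,\bigl(w(a)^2+w(-a)^2\bigr).$$

*Proof.* We must show that $\kappa(\pm a)^2=4\cot(a/2)$. The polynomial $H=(\cos k-\cos a)/(1-\cos a)$ attains this value in (4.1). Conversely, Videnskii's inequality [6, § 5.1] states that $|T'|\le2d^2\cot(a/2)$ on $[-a,a]$ if $|T|\le1$ there and $T$ has sufficiently large degree $d$. Apply it to $T=1-2H$, after iterating $H\mapsto4H(1-H)$ to make the degree large. $\square$

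**7. Conclusions.** Where a spectrum jumps to zero across a $C^2$ boundary, the $L_\alpha$ and maximum entropy estimates computed from exact data resolve the jump on the scale $m^{-2}$, without being told where it is. For Lipschitz densities they attain the order of error that would be optimal if the support were known. The full gain requires exponentially accurate correlations. In the range of Theorem 3.1, the improvement over the linear order is proportional to $\log(1/\eta)$ until it saturates at the factor $m$.

For $n\ge2$ we have proved convergence of the profile in measure along the boundary, not uniformly. Our results also do not exclude narrow spurious peaks away from the edge; they show only that such peaks contribute nothing to the leading term of the error. Burg's functional, whose dual polynomial is constrained in sign on all of $K$, is not covered.

**Appendix.**

*Proof of Lemma* 2.2. First let $n=1$. By continuity we may assume that $z$ is not real. Put $b=A+1$, $N=2b+M$, and

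$$G(u)=F(u)\Bigl(\frac{\sin(u-z)}{u-z}\Bigr)^{M}\exp\Bigl(-\frac{b(u^2-z^2)}L\Bigr).$$

Let $\gamma_\pm$ be the upper and lower halves of the circle $|u|=L$, oriented counterclockwise. The residue theorem, applied to the two half-discs, gives

$$F(z)=\int_{-L}^LG(u)\frac{\sin N(u-z)}{\pi(u-z)}\,du+\sum_\pm\frac1{2\pi i}\int_{\gamma_\pm}G(u)\frac{e^{\pm iN(u-z)}}{u-z}\,du .$$

On the real segment, the integrand is at most $Ce^{C|z|}|F(u)|(1+|u|)^{-M}$ in modulus. On $\gamma_\pm$ we have $\operatorname{Re}u^2\ge L^2-2L|\operatorname{Im}u|$, and therefore

$$|G(u)e^{\pm iN(u-z)}|\le e^{-L+C|z|}.$$

Since $|u-z|\ge L/2$ there, the lemma follows for $n=1$. For general $n$, apply this estimate in each variable in turn and use $\prod_i(1+|u_i|)\ge1+|u|$. $\square$

## REFERENCES

[1] A. R. BARRON AND C.-H. SHEU, *Approximation of density functions by sequences of exponential families*, Ann. Statist., 19 (1991), pp. 1347–1369.

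[2] D. BATENKOV, *Complete algebraic reconstruction of piecewise-smooth functions from Fourier data*, Math. Comp., 84 (2015), pp. 2329–2350.

[3] A. BEN-TAL, J. M. BORWEIN, AND M. TEBOULLE, *A dual approach to multidimensional $L_p$ spectral estimation problems*, SIAM J. Control Optim., 26 (1988), pp. 985–996.

[4] J. M. BORWEIN AND A. S. LEWIS, *Convergence of best entropy estimates*, SIAM J. Optim., 1 (1991), pp. 191–205.

[5] ———, *On the convergence of moment problems*, Trans. Amer. Math. Soc., 325 (1991), pp. 249–271.

[6] P. BORWEIN AND T. ERDÉLYI, *Polynomials and Polynomial Inequalities*, Springer-Verlag, New York, 1995.

[7] J. P. BURG, *Maximum entropy spectral analysis*, Ph.D. thesis, Stanford University, Stanford, CA, 1975.

[8] D. L. DONOHO, I. M. JOHNSTONE, J. C. HOCH, AND A. S. STERN, *Maximum entropy and the nearly black object*, J. Roy. Statist. Soc. Ser. B, 54 (1992), pp. 41–81.

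[9] F. GAMBOA AND E. GASSIAT, *Sets of superresolution and the maximum entropy method on the mean*, SIAM J. Math. Anal., 27 (1996), pp. 1129–1152.

[10] B. K. GOODRICH AND A. STEINHARDT, *$L_2$ spectral estimation*, SIAM J. Appl. Math., 46 (1986), pp. 417–426.

[11] S. KARLIN AND W. STUDDEN, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[12] A. KROÓ, *Multivariate "needle" polynomials with application to norming sets and cubature formulas*, Acta Math. Hungar., 147 (2015), pp. 46–72.

[13] A. KROÓ AND D. S. LUBINSKY, *Christoffel functions and universality on the boundary of the ball*, Acta Math. Hungar., 140 (2013), pp. 117–133.

[14] A. B. J. KUIJLAARS AND M. VANLESSEN, *Universality for eigenvalue correlations from the modified Jacobi unitary ensemble*, Internat. Math. Res. Notices, (2002), pp. 1575–1600.

[15] A. S. LEWIS, *Superresolution in the Markov moment problem*, J. Math. Anal. Appl., 197 (1996), pp. 774–780.

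[16] D. S. LUBINSKY, *Universality limits in the bulk for arbitrary measures on compact sets*, J. Anal. Math., 106 (2008), pp. 373–394.

[17] M. PUTINAR, *Superresolution of principal semi-algebraic sets*, arXiv:2008.05595, 2020.

[18] V. TOTIK, *Polynomial inverse images and polynomial inequalities*, Acta Math., 187 (2001), pp. 139–160.
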